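# Pruned Once Too Often: A Harmonic Law for Controller Guided Network Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-Train-Once (ATO) prunes a network while training it. A controller masks groups of weights, a group-lasso penalty of strength $\lambda$ drives them to zero, and the controller may later release them. We ask whether a group that has been pruned and regrown is as easy to prune again. It is not, and after enough cycles it can resist the penalty forever. We determine how soon this can happen in continuous time. For $D$ homogeneous layers with a bounded product of norms, the number of mask changes that is always safe is
$$\Theta\big(\lambda^{2/(H_D-1)}\big),\qquad H_D=1+\tfrac12+\dots+\tfrac1D .$$
The exponent is $4$ for two layers and $12/5$ for three, and it decays like $2/\ln D$. Beyond this threshold, the masked weight can tend to zero and the objective to its infimum while the compressed model is worse, by any prescribed factor, than if the same mask had been fixed from the start. For a normalized layer the threshold is $\Theta(\log\lambda)$. We also give a sharp bound on safe training time that needs no assumption on the trajectory.

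## 1. Introduction

Structural pruning makes a deep network cheaper by deleting whole channels. The Only-Train-Once methods [2, 3] do this in one training run. They push selected zero-invariant groups (ZIGs) to zero, so that deleting them leaves the output unchanged. ATO, due to Wu et al. [15], lets a controller revise the selection until a time $T_{end}$. A group can therefore be pruned, regrown and pruned again.

However, skipping fine-tuning is justified only if the penalty does remove the groups in the final mask. The analysis in [15] does not address this. It bounds a gradient mapping, and it treats the penalty as static. We ask:

> How many times can the controller change its mind before the penalty loses the power to prune?

If gradients were bounded independently of the past, there would be no limit, since any $\lambda$ above the bound would remove every masked group. But a ZIG contains only the incoming weights of a channel. Pruning erases these and spares the outgoing weights, while regrowth enlarges both. The channel returns with the same function, smaller incoming weights and larger outgoing weights. The gradient that opposes the penalty is proportional to the outgoing weights, so it grows with every cycle.

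Our contributions are as follows.

1) We prove that $K$ mask changes amplify the gradient bound of $D$ homogeneous layers by $O(K^{(H_D-1)/2})$, for any controller, as long as the product of the layer norms stays bounded. One fixed schedule attains this order on every network whose layers regrow.

2) We show that the amplification causes permanent failure. This gives the sharp threshold $\Theta(\lambda^{2/(H_D-1)})$. Neither the objective nor the stationarity measure reveals the failure.

3) We find the corresponding thresholds for training time and for normalized layers. We also show that a function-preserving rescaling removes the limit on mask changes.

**Table 1.** Worst-case budget within which masked groups are removed exactly.

| Structure | Budget | Source |
|---|---|---|
| One channel and its outgoing weights | $\Theta(\lambda^4)$ changes | Theorems 1, 3 |
| $D$ layers, bounded norm product | $\Theta(\lambda^{2/(H_D-1)})$ changes | Theorems 1, 3 |
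| $D$ layers, no trajectory assumption | $\Theta(\lambda^{2/(D-1)})$ time | Theorem 4 |
| Normalized layer | $\Theta(\log\lambda)$ changes | Theorem 5 |
| Bounded norm product, with rebalancing | Unlimited | Section 5.4 |

## 2. Related Works

Several pruning methods let removed weights return, including soft filter pruning [7], cyclical pruning [13] and ATO [15]. HESSO [4] instead moves each selected group to zero on a timetable and does not release it. To our knowledge, the effect of earlier masks on the removability of later ones has not been quantified.

Gradient flow conserves differences of squared layer norms in homogeneous networks [6]. Nurisso et al. [12] study the resulting invariant sets in connection with pruning. Kunin et al. [10] describe how weight decay and discretization break such laws. Jacobs et al. [8] show that a regularizer can alter the training geometry even after it is switched off. Ye et al. [16] observe that a lasso penalty on only some layers can be made arbitrarily small by rescaling.

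These last two works are the closest to ours. Neither says whether training performs this rescaling, or how fast. For large $\lambda$ and a fixed mask it does not, by Theorem 1. We use the known conservation law as a starting point and determine the worst-case rate at which changing masks break it.

Our schedule retires one layer per phase. It is analogous to the filling strategy in the cup game of Dietz and Sleator [5], where a harmonic number appears as the backlog. Here it appears as an exponent.

## 3. Problem Formulation

### 3.1. Zero-Invariant Groups and Scaling Chains

Let $z$ be the parameter vector and $h$ the loss gradient computed by backpropagation. The ZIGs are disjoint groups of coordinates $[z]_g$, each of which silences a channel when set to zero [2].

**Definition 1 (Scaling chain).** Disjoint blocks of coordinates $z_1,\dots,z_D$, with $D\ge2$, form a *scaling chain* if $\langle h_l,z_l\rangle$ is the same for all $l$, and every ZIG that is ever masked lies inside one block or outside all of them. We write
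$$y_l=\|z_l\|^2,\qquad \Gamma_l=\prod_{j\ne l}\|z_j\|,$$
and call $\Gamma_l$ the *gain* of block $l$.

The identity expresses invariance of the loss under rescaling the blocks by positive factors with product one [6]. The layers of a bias-free ReLU network or residual branch form a chain, at any width. A ReLU channel and its outgoing weights form a chain with $D=2$ whenever the outgoing weights are never masked.

### 3.2. Controller and Training Flow

A controller produces a mask $\mathbf w(t)$, where $\mathbf w_g=0$ means that $g$ is masked. It may follow any rule that makes finitely many changes in bounded time. A *round* is an interval on which the mask is constant.

ATO takes proximal gradient steps on $\mathcal J=\mathcal L+\lambda\sum_{\mathbf w_g=0}\|[z]_g\|$. We study the continuous-time form, with optional weight decay $\omega\ge0$:
$$\dot z=-h-\omega z-\lambda\sum_{g:\,\mathbf w_g(t)=0}\xi_g,\qquad \xi_g\in\partial\|[z]_g\|. \tag{1}$$
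A trajectory is a locally absolutely continuous solution. The loss defining $h$ may vary in time, for example with the mini-batch.

### 3.3. The Settling Schedule

The worst controller first hesitates about all prunable layers and then settles them one at a time. Suppose that blocks $1,\dots,D-1$ are unions of ZIGs.

**Algorithm 1. Settling schedule**

```
Input: integer n ≥ 1, epoch length τ
for m = D−1, ..., 1:                  (phase m)
    repeat n+1 times:                 (one sweep)
        for j = 1, ..., m:
            mask block j for one epoch
            mask nothing for one epoch
```

The schedule has $(n+1)D(D-1)$ epochs and does not look at the weights.

## 4. Removability and Complexity Analysis

### 4.1. Metric and Assumptions

We say that *removal is exact* if every ZIG of the chain that is masked at a time $s$ is zero from time $s+2\|[z(s)]_g\|/\lambda$ on, for as long as it stays masked. Deleting these groups then leaves the model unchanged.

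**Assumption 1.** $\|h_l\|\le G\,\Gamma_l$ for all $l$.

**Assumption 2.** $\prod_l\|z_l(t)\|\le B$ for all $t$, and $\|z_l(0)\|\le B^{1/D}$ for all $l$.

Assumption 1 is the usual backpropagation bound for bounded inputs and a Lipschitz loss. Assumption 2 bounds a standard capacity measure [11]. This product is invariant under rescaling, so by itself it places no bound on any later gain.

### 4.2. Main Results

Let $t_1<t_2<\cdots$ be the times of the mask changes, and put
$$N=1+\sup_t\sum_{t_i<t}e^{-2\omega(t-t_i)} .$$
With $K$ changes, $N\le K+1$. All proofs are in Section 7.

**Theorem 1 (Any controller).** Under Assumptions 1 and 2, let
$$\bar\Gamma=(2e)^{(D-1)/2}\,B^{1-1/D}\,(2DN)^{(H_D-1)/2}.$$
If $\lambda>2G\bar\Gamma$, then $\Gamma_l(t)\le\bar\Gamma$ for all $l$ and $t$, and removal is exact.

**Theorem 2 (Any network that regrows).** Run Algorithm 1 with $\omega=0$. Suppose that

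1. $\|h_l\|\le\lambda/2$ throughout, for all $l$;
2. each masked block is zero at the end of its epoch;
3. $\prod_l\|z_l\|\ge b>0$ at the start of each masked epoch.

Then at the end of the last masked epoch,
$$\Gamma_1\ge(2/3)^{(D-1)/2}\,b^{1-1/D}\,n^{(H_D-1)/2}.$$

The first two conditions say that pruning still works. The third says that the chain regrows when released. So in any such network, successful pruning itself drives the gain up at the rate allowed by Theorem 1.

**Remark 1 (Complexity).** Fix $D$, and take $G=B=1$ and $\omega=0$. Let $K^*(\lambda)$ be the largest $K$ with the following property: on every trajectory satisfying Assumptions 1 and 2 with at most $K$ changes, the ZIGs of the chain in the final mask are eventually zero. Theorem 1 and Theorem 3 below give
$$K^*(\lambda)=\Theta\big(\lambda^{2/(H_D-1)}\big)\qquad(\lambda\to\infty).$$
For $D=2,3,4$ the exponents are $4$, $12/5$ and $24/13$. The implied constants depend on $D$.

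## 5. Worst-Case Instances

### 5.1. Setup

Consider a scalar branch of depth $D$ next to a skip weight $\theta$. The model is $x\mapsto\beta x_1+\theta x_2$, where $\beta=z_1\cdots z_D$. Fix $\sigma\ge0$, and take the inputs $(1,\sigma)$ and $(0,1)$ with targets $1$ and $0$. Then
$$\mathcal L=\tfrac12(\beta+\sigma\theta-1)^2+\tfrac12\theta^2. \tag{2}$$
The ZIGs are $z_1,\dots,z_{D-1}$. We start at $z_l=2^{-1/D}$ and $\theta=0$, and set
$$\omega=0,\qquad \nu=\frac1{1+\sigma^2},\qquad \tau=\frac{4(1+2D)}{\nu^2}.$$
The best loss without the branch is $\nu/2$. By Lemma 4, Assumptions 1 and 2 hold with $G=B=1$ for every controller.

### 5.2. Homogeneous Networks

**Theorem 3 (Permanent failure).** There is $C=C(D,\sigma)$ such that the following hold for (2) and all large $\lambda$.

(a) If only $z_1$ is masked, from the start, then it is zero from time $2/\lambda$ on. The loss of the compressed model tends to $\nu/2$.

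(b) There is a schedule with epochs of length $\tau$ and at most $C\lambda^{2/(H_D-1)}$ changes, ending in the same mask, after which $z_1$ is never zero. Moreover,
$$z_1\to0,\qquad \mathcal J\to0=\inf\mathcal J,\qquad \int_0^\infty\|\dot z\|^2\,dt<\infty,$$
while the loss of the compressed model tends to $1/2$.

(c) A schedule with variable round lengths has the same outcome and is frozen by time $C\lambda^{2/(D-1)}$.

The two limiting losses differ by the arbitrary factor $1+\sigma^2$. The speed $\|\dot z\|$ is the continuous-time counterpart of the gradient mapping in [15], and its time average tends to zero in (b). So convergence in that metric does not certify the compressed model.

Part (c) matches a bound that needs no assumption on the trajectory.

**Theorem 4 (Training time).** Take a bias-free, fully connected network of depth $D$ and any width, with ReLU or linear activations and inputs of norm at most $1$. Let each sample loss be convex, nonnegative and $G$-Lipschitz in the output, and at most $\kappa$ at output $0$. Let $y_l(0)\le y_0$ for all $l$. If
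$$\lambda>2G\big(y_0+\kappa\min\{2T,1/\omega\}\big)^{(D-1)/2},$$
then removal is exact on $[0,T]$ for any number of changes. For $\omega=0$, the resulting order $T\asymp\lambda^{2/(D-1)}$ is optimal.

### 5.3. Normalized Layers

A layer $u$ that feeds only into a normalization is scale invariant. In that case $\langle h_u,u\rangle=0$, and the natural gradient bound is $\|h_u\|\le G/\|u\|$.

**Theorem 5 (Normalization).** Let $u$ be a union of ZIGs with these two properties, and let $\|u(0)\|=1$ and $\omega=0$. Suppose that at the start of each round the masked groups carry at most a share $\rho<1/2$ of $\|u\|^2$. If there are $K$ changes and
$$\lambda>2G(1-2\rho)^{-(K+1)/2},$$
then removal is exact in $u$.

Conversely, there is a two-channel instance with $G=1$ and $\rho=1/4$ in which $O(\log\lambda)$ changes make the whole layer vanish in finite time, including the channel that is never masked.

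### 5.4. Ablation Study

We now vary the ingredients of the method, using only the results proved here.

**The impact of rebalancing.** At each mask change, rescale the blocks by positive factors with product one so that every $\|z_l\|\le B^{1/D}$, in the spirit of equi-normalization [14]. This is possible under Assumption 2, even if a block is zero, and it preserves the network function. Theorem 1 then applies to each round with $N=1$. One fixed $\lambda$ therefore tolerates any number of changes.

**The impact of weight decay.** If $\omega>0$ and changes are at least $\Delta$ apart, then $N\le2+1/(2\omega\Delta)$. Theorem 1 then covers a controller that is never frozen.

**The impact of random masks.** Failure does not need an adversary. In (2), mask $z_1$ independently in each epoch with a fixed probability in $(0,1)$, as a Gumbel-Sigmoid gate with a fixed logit does. By (8) and Lemma 5, $z_1$ becomes unremovable almost surely, after $O(\lambda^{2D/(D-1)})$ epochs in expectation.

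**The impact of the projection operator.** Replace the penalty by $K$ instantaneous zeroings, as in soft filter pruning [7], and let $\omega=0$. Between zeroings all $y_l$ move by a common amount, so Lemma 2 holds with $A=B^2$. The proof of Theorem 2 also applies, with masked epochs of length zero. Removal is now forced, but the gains obey the same law. For (2) with $\sigma=0$, the Hessian in $z_1,\dots,z_D$ at a minimizer has top eigenvalue $\sum_l\Gamma_l^2$. The worst-case sharpness after $K$ zeroings is therefore $\Theta(K^{H_D-1})$.

## 6. Conclusion

Pruning and regrowth change a network even when they restore its function. Under a fixed group penalty, $D$ homogeneous layers with a bounded norm product tolerate $\Theta(\lambda^{2/(H_D-1)})$ mask changes, and a normalized layer tolerates $\Theta(\log\lambda)$.

These are worst-case results for the flow (1), and we report no experiments. We do not claim that the trained controller of [15] produces our schedules. We also do not treat momentum or fixed step sizes, which can counteract imbalance [9]. The sharp number of changes for wide networks without Assumption 2 remains open.

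## 7. Theoretical Analysis

Differential relations hold almost everywhere, and vector inequalities are coordinatewise. For $\omega=0$, define
$$\Phi(t)=-2\int_0^t\langle h_1,z_1\rangle,\qquad c_l(t)=-y_l(0)+2\lambda\int_0^t\sum_{g\text{ masked in block }l}\|[z]_g\| .$$
By (1) and Definition 1,
$$y_l=\Phi-c_l. \tag{3}$$
Each $c_l$ is nondecreasing, and is constant while block $l$ contains no masked group.

### 7.1. The Upper Bound

**Lemma 1.** Let $\omega=0$. Suppose that the mask is constant on $[s,s']$ and $\|h_l\|\le\lambda/2$ there. Let $\mu_l$ be the squared norm of the masked part of block $l$. Then for $t\in[s,s']$,
$$\tfrac23\big(\mu_l(t)-\mu_l(s')\big)\le c_l(s')-c_l(t)\le2\mu_l(t).$$

*Proof.* While a masked group is nonzero, its norm decreases at a speed between $\lambda/2$ and $3\lambda/2$. Once zero, it stays zero. Hence
$$\lambda\|[z]_g\|\le-\tfrac{d}{dt}\|[z]_g\|^2\le3\lambda\|[z]_g\|.$$
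Sum over the masked groups and integrate. ∎

Within a round, shrinkage and growth happen simultaneously. The next lemma replaces them by one shrinkage followed by one common increment.

**Lemma 2.** Let $\omega\ge0$ and $A=(2e)^DB^2$. Suppose that on $[s,s']$ the mask is constant, $\|h_l\|\le\lambda/2$ for all $l$, and $\prod_ly_l\le B^2$. Then there are $v\in\mathbb R^D$ and $\delta\ge0$ with
$$y(s')\le v,\qquad 0\le v-\delta\mathbf 1\le e^{-2\omega(s'-s)}y(s),\qquad \prod_lv_l\le A.$$

*Proof.* First let $\omega=0$. Put $\delta=\max\{\Phi(s')-\Phi(s),0\}$ and $v_l=\max\{y_l(s'),\delta\}$. By (3), $y_l(s')\le y_l(s)+\delta$, which gives the first two claims. The third is immediate if $\delta=0$, so let $\delta>0$.

By Lemma 1, $0\le c_l(s')-c_l(t)\le2y_l(t)$. Therefore
$$|\Phi(t)-c_l(s')|=\big|y_l(t)-\big(c_l(s')-c_l(t)\big)\big|\le y_l(t).$$
By continuity, $\Phi$ takes every value $\Phi(s')-x$ with $x\in[0,\delta]$. Hence
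$$\prod_l|y_l(s')-x|\le B^2\qquad\text{for all }x\in[0,\delta]. \tag{4}$$
For every $p\ge0$,
$$\frac1\delta\int_0^\delta\ln|p-x|\,dx\ \ge\ \ln\max\{p,\delta\}-\ln(2e).$$
To see this, scale to $\delta=1$. If $p\ge1$, use $p-x\ge p(1-x)$. If $p\le1$, the integral equals $p\ln p+(1-p)\ln(1-p)-1\ge-\ln(2e)$. Averaging the logarithm of (4) over $x$ now gives $\prod_lv_l\le A$.

For $\omega>0$, put $Z(t)=e^{-\omega(s'-t)}z(t)$ and change time by $d\tilde t=e^{-\omega(s'-t)}dt$. Then $Z$ solves (1) without decay, with the same $h$ and $\xi_g$. The chain identity and the product bound hold for $Z$. Apply the first case to $Z$. ∎

For $v\ge0$, let $P_m(v)$ be the product of its $D-m$ largest coordinates, with $P_D=1$.

**Lemma 3.** Let $0\le v^0\le A^{1/D}\mathbf 1$. For $i=1,\dots,k$, let $\delta_i\ge0$ and $q_i\in(0,1]$, and suppose that
$$0\le v^i-\delta_i\mathbf 1\le q_iv^{i-1},\qquad\prod_lv^i_l\le A .$$
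Let $N\ge1$ satisfy $\sum_{i=1}^jq_{i+1}\cdots q_j\le N$ for all $j\le k$. Then for all $i$ and $1\le m\le D$,
$$P_m(v^i)\le A^{1-m/D}(2DN)^{m(H_D-H_m)}.$$

*Proof.* Put $Q_m=(P_m/A)^{1/m}$ and $M_m=A^{-1/D}(2DN)^{H_D-H_m}$. We show $Q_m(v^i)\le M_m$ by downward induction on $m$. For $m=D$ this is an equality.

Let $m<D$, $v=v^i$, $\delta=\delta_i$ and $v'=v-\delta\mathbf 1$. Every coordinate of $v$ is at least $\delta$. So $\delta^mP_m(v)\le A$, that is, $\delta Q_m(v)\le1$. The vectors $v$ and $v'$ are ordered alike, so changing one factor at a time gives
$$P_m(v)-P_m(v')\le(D-m)\,\delta\,P_{m+1}(v).$$
By convexity of $x\mapsto x^{(m+1)/m}$,
$$Q_m(v)^{m+1}-Q_m(v')^{m+1}\le\frac{m+1}{m}\,Q_m(v)\,\frac{P_m(v)-P_m(v')}{A}\le2(D-1)\,Q_{m+1}(v)^{m+1}.$$
The function $Q_m^{m+1}$ is monotone and homogeneous of degree at least one. Thus
$$Q_m(v^i)^{m+1}\le q_i\,Q_m(v^{i-1})^{m+1}+2(D-1)M_{m+1}^{m+1}.$$
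Also $Q_m(v^0)\le A^{-1/D}\le M_{m+1}$. Unrolling the recursion gives
$$Q_m(v^i)^{m+1}\le\big(1+2(D-1)N\big)M_{m+1}^{m+1}\le2DN\,M_{m+1}^{m+1}=M_m^{m+1}.\qquad∎$$

**Proof of Theorem 1.** Initially all gains are at most $B^{1-1/D}<\bar\Gamma$. Consider any $t$ such that all gains are at most $\lambda/(2G)$ on $[0,t]$. Then $\|h_l\|\le\lambda/2$ on this interval.

Split $[0,t]$ at the mask changes and apply Lemma 2 to each piece. Take $v^0=y(0)$ and $q_i=e^{-2\omega\Delta_i}$, where $\Delta_i$ is the length of piece $i$. The hypotheses of Lemma 3 hold, and its case $m=1$ gives
$$\Gamma_l(t)^2\le P_1(y(t))\le A^{1-1/D}(2DN)^{H_D-1}=\bar\Gamma^2 .$$
Since $\bar\Gamma<\lambda/(2G)$, continuity shows that no gain ever reaches $\lambda/(2G)$. So the bound holds at all times. The norm of every nonzero masked group then decreases at speed at least $\lambda/2$, and removal is exact. ∎

### 7.2. The Lower Bound

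**Proof of Theorem 2.** At the end of an epoch that masks block $j$, we have $y_j=0$. By (3), at that time $\Phi=c_j=\max_lc_l$. Hence $\Phi$ is nondecreasing along the ends of masked epochs, and more recently masked blocks have larger or equal $c_l$.

Let $T_m$ be the end of the last masked epoch of phase $m$. Put
$$V_m=\prod_{l>m}y_l(T_m),\qquad V_D=1,\qquad a=(2/3)^Db^2 .$$
Let $s$ be the start of a sweep of phase $m$ other than the first. The most recently masked blocks were $1,\dots,m$, in that order. Therefore
$$y_j(s)\le y_1(s)\le y_l(s)\qquad(j\le m<l).$$
By Lemma 1, the next epoch raises $c_1$ by at least $\frac23y_1(s)$. Consequently
$$\Phi(T_m)\ge c_1(s)+\tfrac23y_1(s)=\Phi(s)-\tfrac13y_1(s).$$
For $l>m$, $c_l$ is constant during the phase, so $y_l(T_m)\ge\frac23y_l(s)$. The third hypothesis now gives
$$a\le\prod_l\tfrac23y_l(s)\le\big(\tfrac23y_1(s)\big)^mV_m .$$
Thus each of these $n$ sweeps raises $c_1$ by at least $(a/V_m)^{1/m}$. After the first sweep we already have $c_1\ge c_{m+1}$. Hence
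$$y_{m+1}(T_m)\ge c_1(T_m)-c_{m+1}(T_m)\ge n\,(a/V_m)^{1/m}.$$
For $l>m+1$ we have $y_l(T_m)\ge y_l(T_{m+1})$. Multiplying gives $V_m\ge n(a/V_m)^{1/m}V_{m+1}$, or equivalently
$$(V_m/a)^{1/m}\ge n^{1/(m+1)}\,(V_{m+1}/a)^{1/(m+1)}.$$
Iterating from $V_D=1$,
$$V_m\ge a^{1-m/D}\,n^{m(H_D-H_m)}\qquad(1\le m\le D). \tag{5}$$
The theorem is the case $m=1$. ∎

### 7.3. Permanent Failure

We now work with (2). Write $r=1-\beta-\sigma\theta$ and $b=\nu/2$.

**Lemma 4.** For every schedule, the flow has a unique global solution. Along it,
$$z_l\ge0,\qquad r>0,\qquad 0\le\sigma\theta\le1-\nu .$$
In particular, Assumptions 1 and 2 hold with $G=B=1$. Also $r\ge\nu-\beta$ and $\dot\Phi=2\beta r\in[0,\frac12]$.

*Proof.* On a round, (1) is a locally Lipschitz perturbation of the subgradient flow of a finite convex function. Such a flow has a unique local solution, along which $\dot{\mathcal J}=-\|\dot z\|^2$ [1]. Since $\mathcal J\ge0$, it cannot blow up in finite time.

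Consider a compact interval $[0,t]$ on which $r\ge0$, and let $z_j^-$ denote negative parts. Where $z_l<0$, we have $\dot z_l\ge r\prod_{j\ne l}z_j\ge-C_t\sum_jz_j^-$ for a constant $C_t$. Gronwall's inequality gives $z_l\ge0$. The equation $\dot\theta=\sigma r-\theta$ gives $\theta\ge0$.

Then $\dot\beta\le r\sum_l\Gamma_l^2$, and so $\dot r\ge-(\sum_l\Gamma_l^2+\sigma^2)r$. As $r(0)=1/2$, the residual $r$ has no first zero. Finally, $r\le1-\sigma\theta$ gives $\sigma\dot\theta\le\sigma^2-(1+\sigma^2)\sigma\theta$, so $\sigma\theta\le1-\nu$. The remaining claims follow from $\nu\le\beta+r\le1$. ∎

A *cycle on $j$* is a period with only $z_j$ masked, followed by a period with nothing masked. The gain $\Gamma_j$ is nondecreasing during a cycle. We use two facts, in which the quantities on the right are evaluated at the start of the cycle.

In the free period, $\dot\beta\ge(\nu-\beta)_+\Gamma_j^2$. Since $1-1/e>1/2$,
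$$\text{a free period of length at least }\Gamma_j^{-2}\text{ ends with }\beta\ge b. \tag{6}$$
In the masked period, $\dot z_j\ge-\lambda$. Therefore
$$\text{a masked period of length at least }z_j/\lambda\text{ raises }c_j\text{ by at least }z_j^2=\beta^2/\Gamma_j^2. \tag{7}$$

For example, start from the initial point and run $k$ cycles on block 1, with $\lambda\ge1$ and all periods of length at least $\tau$. Here $\Gamma_1\ge1/2$ and $z_1\le2$, so (6) and (7) apply. All $c_l$ start equal, so at the end $y_l\ge c_1-c_l\ge kb^2/\Gamma_1^2$ for $l\ge2$. Multiplying,
$$\Gamma_1^{2D}\ge(kb^2)^{D-1}. \tag{8}$$

**Lemma 5.** Suppose that $\beta\ge b$ and $\Gamma_1\ge2\lambda/\nu$ at some time, and that no block other than $z_1$ is masked later. Then $\beta\ge b$ forever. If $z_1$ stays masked, then also $\Gamma_1\to\infty$, $z_1\to0$, $\beta\to1$ and $\theta\to0$.

*Proof.* The gain $\Gamma_1$ is nondecreasing, and
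$$\dot\beta\ge\Gamma_1(r\Gamma_1-\lambda)\ge\Gamma_1^2(\nu/2-\beta).$$
So $\beta\ge b$ persists.

If $z_1$ stays masked, then $\dot c_1=2\lambda z_1\ge2\lambda b/\Gamma_1$. Were $\Gamma_1$ bounded, $c_1$ would diverge. So would $y_l\ge c_1-c_l$ for every $l\ge2$, which is a contradiction. Hence $\Gamma_1\to\infty$ and $z_1=\beta/\Gamma_1\to0$.

Next, $\dot r\le-\Gamma_1^2r+\lambda\Gamma_1+1$ gives $r\to0$. Then $\dot\theta=\sigma r-\theta$ gives $\theta\to0$, and so $\beta\to1$. ∎

**Proof of Theorem 3.** (a) Apply Theorem 1 with $N=1$. Once $z_1=0$, we have $\dot\theta=\sigma-(1+\sigma^2)\theta$. So $\theta\to\sigma\nu$ and $\mathcal L\to\nu/2$.

(b) Run Algorithm 1 with $n=\lfloor\varepsilon\lambda^{2/(H_D-1)}\rfloor$. Choose $\varepsilon=\varepsilon(D)>0$ small enough that Theorem 1 applies. This gives the first hypothesis of Theorem 2.

For the other two, we show by induction that each cycle, say on $j$, starts with $\beta\ge b$ and $y_j\le1+2D$, and that $\Phi$ rises by at most $1$ in each epoch. The starting conditions hold for the first cycle. Suppose that they hold for a given cycle.

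- For large $\lambda$, $z_j$ vanishes within time $1\le\tau$, after which $\dot\Phi=0$. So $\Phi$ rises by at most $1/2$ in the masked epoch.
- We have $\Gamma_j^2\ge b^2/(1+2D)=1/\tau$. By (6), the free epoch ends with $\beta\ge b$.
- If $\Phi$ rises by $\delta$ in the free epoch, then all $y_l\ge\delta$ at its end. So $\delta^D\le\beta^2\le1$.
- The next block to be masked was zero, or at its initial value, at most $2D$ epochs earlier. By (3), its squared norm is at most $1+2D$.

This completes the induction, so (5) holds.

Now append $n'$ cycles on block 1, with epochs of length $\tau$, and let $\Gamma$ be the final value of $\Gamma_1$. Throughout these cycles $\Gamma_1^2\ge1/\tau$ and $z_1\le\sqrt\tau\le\lambda\tau$. By (6) and (7), each cycle raises $c_1$ by at least $b^2/\Gamma^2$. We had $c_1\ge c_2$ before them, so at the end $y_2\ge n'b^2/\Gamma^2$.

Since $\Phi$ is nondecreasing, $\prod_{l>2}y_l\ge V_2$. By (5),
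$$\Gamma^4\ge n'b^2V_2\ge b^2a^{1-2/D}\,n'\,n^{2H_D-3}.$$
Here $n^{2H_D-2}=\Theta(\lambda^4)$. Taking $n'$ to be a large constant multiple of $n$ therefore gives $\Gamma\ge2\lambda/\nu$, with $O(n)$ changes in total.

Freeze the mask on $z_1$. By Lemma 5, $z_1>0$ forever and
$$\mathcal J=\tfrac12r^2+\tfrac12\theta^2+\lambda z_1\to0 .$$
The compressed loss is $\frac12(\sigma\theta-1)^2+\frac12\theta^2$, which tends to $1/2$. The integral of $\|\dot z\|^2$ is finite because $\dot{\mathcal J}=-\|\dot z\|^2$ on each of finitely many rounds.

(c) Run cycles on block 1 with masked length $z_1/\lambda$ and free length $\Gamma_1^{-2}$, both evaluated at the start of the cycle. Stop when a cycle ends with $\Gamma_1\ge2\lambda/\nu$.

By (6), every cycle starts and ends with $\beta\ge b$. A cycle that starts with $\Gamma_1<2\lambda/\nu$ lasts at most $(1+2/\nu)\Gamma_1^{-2}$. By (7), it raises $c_1$ by at least $b^2\Gamma_1^{-2}$. So if a cycle ends at time $t$, then
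$$y_l(t)\ge c_1(t)-c_1(0)\ge\frac{b^2t}{1+2/\nu}\qquad(l\ge2).$$
Cycle lengths lie between $\nu^2/(4\lambda^2)$ and $4(1+2/\nu)$. The process therefore stops after finitely many cycles, at time $O(\lambda^{2/(D-1)})$. Freeze the mask on $z_1$ and conclude as in (b). ∎

### 7.4. Training Time and Normalization

**Proof of Theorem 4.** Backpropagation gives Assumption 1. The output $f$ is positively homogeneous of degree one in each layer. So $-\langle h_l,z_l\rangle$ is an average over samples of
$$-\langle\nabla\ell(f),f\rangle\le\ell(0)-\ell(f)\le\kappa,$$
where we used convexity of the sample loss $\ell$. Hence $\dot y_l\le2\kappa-2\omega y_l$, and $y_l\le y_0+\kappa\min\{2T,1/\omega\}$ on $[0,T]$. It follows that $\|h_l\|<\lambda/2$, and removal is exact.

For optimality, use Theorem 3(c) with $\sigma=0$, so that $\theta\equiv0$. The residual stays in $(0,1]$. We may therefore extend the squared loss linearly outside $|r|\le1$, which makes it $1$-Lipschitz without changing the trajectory. ∎

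**Proof of Theorem 5.** Equation (3) and Lemma 1 hold for the block $u$, with $\Phi=0$. As long as $\|u\|\ge2G/\lambda$, a round reduces $\|u\|^2$ by at most the fraction $2\rho$. Thus
$$\|u\|^2\ge(1-2\rho)^{K+1}>(2G/\lambda)^2 .$$
By continuity this holds at all times. So $\|h_u\|<\lambda/2$, and removal is exact.

For the converse, let $\lambda\ge1$. Write $u=R(\sin\psi,\cos\psi)$ and take $\mathcal L=1-\cos(\psi-\pi/6)$. This is half the squared distance from $u/\|u\|$ to a fixed unit vector. Start at $R=1$ and $\psi=\pi/6$, and mask the first coordinate in alternate epochs of length $1$. Let $q\in\{0,1\}$ indicate masking. While $R>0$ and $\psi>0$,
$$\dot R=-q\lambda\sin\psi,\qquad\dot\psi=\frac{\sin(\pi/6-\psi)}{R^2}-\frac{q\lambda\cos\psi}{R}.$$
The penalty cannot push a coordinate through zero. So $R\le1$ and $0\le\psi\le\pi/6$, and the masked share is at most $1/4$.

In a free epoch, $\dot\psi\ge\frac3\pi(\pi/6-\psi)$, so the epoch ends with $\psi\ge\pi/12$. In a masked epoch, the first coordinate decreases at speed at most $\lambda$. As in (7), the epoch lowers $R^2$ by at least $R^2\sin^2(\pi/12)$.

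After $O(\log\lambda)$ epochs, either $R$ has already reached zero, or a free epoch ends with $R<\sin(\pi/12)/\lambda$. In the second case, freeze the mask on the first coordinate. Then $\dot\psi>0$ whenever $\psi=\pi/12$, so $\psi\ge\pi/12$ persists. Hence $\dot R\le-\lambda\sin(\pi/12)$, and $R$ reaches zero in finite time. ∎
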